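\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bn}[1]{\|#1\|_{2,\infty}}

\title{\Large\textbf{A Short Proof of Convergence and Asymptotic Normality for Reward Learning under Heterogeneous Human Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the alternating gradient descent estimator of Liu, Lu and Sun (2025), which fits a reward model together with the rationality of the annotators. Its two basic guarantees are linear convergence up to a squared statistical error of order $1/n$, and asymptotic normality. We derive both from one elementary contraction lemma. The error is measured by the larger of the two block errors, so a single estimate handles both halves of an iteration, whatever the ratio of the step sizes. Centering the lemma at the true parameter gives convergence. Centering it at the root of the linearized score gives normality, with no analysis of the maximum likelihood estimator. The proofs use only calculus, the scalar Hoeffding inequality and classical limit theorems. They also relax the original coupling condition by a factor of six and show that the separate assumption on the Fisher information is redundant.
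\end{abstract}

\section{Introduction}
Large language models (LLMs) are commonly aligned by reinforcement learning from human feedback, in which a reward model is fitted to pairwise comparisons of answers; see \citet{survey} for a statistical review. The people who supply these comparisons are not equally reliable. \citet{lls} account for this by multiplying the reward by a rationality scale that depends on the annotator, and they estimate the two factors by alternating gradient descent.

The product of two unknown factors makes the loss nonconvex. Statistical guarantees are therefore needed for the iterate that the algorithm returns, as the following task illustrates.
\begin{example}\label{ex}
Two LLMs answer a prompt $s$ with $a^{(0)}$ and $a^{(1)}$. After $T$ iterations on $n$ comparisons, the fitted reward gap is $r_{\theta_T}(s,a^{(0)})-r_{\theta_T}(s,a^{(1)})$. Deciding whether this gap is significant requires the size and the limiting law of the error in $\theta_T$.
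\end{example}
Theorem 1 of \citet{lls} bounds this error, and their Theorem 2 gives its limiting law. The first is proved through five auxiliary lemmas, the matrix Chernoff and Bernstein inequalities, and two coupled recursions for squared errors. For the second, the recursions are derived again around the maximum likelihood estimator (MLE), whose consistency and normality are established separately. The purpose of this paper is to replace these arguments by one short induction.

\subsection{Major Contribution}
Our starting point is that the weak coupling assumption of \citet{lls} makes the Fisher information block diagonally dominant.
\begin{itemize}
\item For convergence, we prove one deterministic lemma: the iterates contract toward any nearby point, down to a distance proportional to the gradient at that point. Their Theorem 1 follows, with leading term exactly $\rho^Tb^2$ and with any two small step sizes.
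\item For inference, we apply the same lemma at a second, explicit point. This gives their Theorem 2 without their Assumption 5, and their plug-in confidence intervals follow.
\end{itemize}
We correct one slip in the original hypotheses: a dimension count in the constant of their Assumption 4 should be $d_2+1$ instead of $d_2$. Section~\ref{constants} shows that the theorem is false without a correction.

\subsection{Related Literature}
The theorems come from the literature on preference models, and the proof ideas come from the analysis of iterative methods.

\textbf{Heterogeneous Preference Models.}
The closest predecessor of \citet{lls} is \citet{jin}, who treat finitely many items. They analyze gradient updates with equal step sizes through separate conditions of strong convexity, smoothness and first-order stability for each block. Among later works on finitely many items, \citet{xu} and \citet{yu} develop likelihood-based inference with heterogeneous judges, and \citet{shejole} study an EM algorithm. We know of no proof of the two theorems considered here other than the original one.

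\textbf{Contraction in a Block-Maximum Norm.}
It is classical that diagonal dominance makes a gradient step contract in a maximum norm, and that sequential block updates inherit the contraction \citep[Section 3.1]{bt}. \citet{ubl} use the same norm as we do for block diagonally dominant quadratic programs with independent step sizes. Our lemma is a perturbed version of this argument, in which the center need not be a stationary point. We prove it in full.

\textbf{Statistical Analysis of Iterates.}
\citet{bwy} prove contraction up to a statistical error for the EM algorithm. \citet{as} linearize the score and obtain a Fisher expansion for alternating exact maximization. Comparing a computed estimator directly with the linearized score also underlies Le Cam's one-step method \citep[Section 5.7]{vdv}. Our contribution is to combine this comparison with the block-maximum norm, so that one lemma serves both theorems.

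\subsection{Paper Organization}
Sections~\ref{model} and~\ref{learning} recall the model and the algorithm. Section~\ref{results} states the results and outlines the argument. Complete proofs follow in the supplementary materials.

\section{Problem Formulation}\label{model}
An annotator with context $x$ sees a prompt $s$ and two answers $a^{(0)},a^{(1)}$. The label $y$ is $1$ if $a^{(1)}$ is chosen and $0$ otherwise. With $\mu(v)=1/(1+e^{-v})$, the scale heterogeneity model \citep{fiebig,lls} is
\begin{equation}\label{pref}
\PP(y=1\mid x,s,a^{(0)},a^{(1)})=\mu\big(\sigma_{\gamma_*}(x)[r_{\theta_*}(s,a^{(1)})-r_{\theta_*}(s,a^{(0)})]\big).
\end{equation}
Here $r_{\theta_*}$ is the reward and $\sigma_{\gamma_*}$ is the rationality scale. The unknown parameters $\theta_*\in\mathbb{R}^{d_1}$ and $\gamma_*\in\mathbb{R}^{d_2}$ have fixed dimensions. We write $\tau=(\theta,\gamma)$ for the stacked column vector, of dimension $d=d_1+d_2$. The data are $n$ independent copies of $(x,s,a^{(0)},a^{(1)},y)$.

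\section{Reward Learning by Alternating Gradient Descent}\label{learning}
The first two assumptions of \citet{lls} make both factors in \eqref{pref} affine in their parameters, with bounded features.
\begin{assumption}\label{a1}
We have $r_\theta(s,a)=\theta^\top\phi(s,a)$ for a known map $\phi$, with $\|\phi(s,a)\|_2\le\phi_{\max}$ and $\|\theta_*\|_\infty\le\theta_{\max}$.
\end{assumption}
\begin{assumption}\label{a2}
We have $\sigma_\gamma(x)=\psi_0(x)+\gamma^\top\psi(x)$ for known maps $\psi_0\not\equiv0$ and $\psi$, with $\|(\psi_0(x),\psi(x))\|_2\le\psi_{\max}$ and $\|(1,\gamma_*)\|_\infty\le\gamma_{\max}$.
\end{assumption}
Put $z=\phi(s,a^{(1)})-\phi(s,a^{(0)})$. The logit and the negative log-likelihood of one observation are
\[
u(\tau)=\sigma_\gamma(x)\,\theta^\top z,\qquad \ell(\tau)=\log(1+e^{u(\tau)})-y\,u(\tau).
\]
A subscript $i$ refers to the $i$th observation. Algorithm~\ref{alg} takes gradient steps on $L_n=n^{-1}\sum_{i=1}^n\ell_i$, one block at a time.\footnote{The expanded gradients printed in Algorithm 1 of \citet{lls} omit $\psi_0$. We use the gradients of $L_n$, as their proofs do.}

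\begin{algorithm}[h]
\caption{Alternating Gradient Descent \citep{lls}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: step sizes $\eta_1,\eta_2$, starting point $\tau_0=(\theta_0,\gamma_0)$, horizon $T$
\FOR{$t=0,\dots,T-1$}
\STATE $\theta_{t+1}=\theta_t-\eta_1\nabla_\theta L_n(\theta_t,\gamma_t)$
\STATE $\gamma_{t+1}=\gamma_t-\eta_2\nabla_\gamma L_n(\theta_{t+1},\gamma_t)$
\ENDFOR
\STATE \textbf{Output}: $\tau_T=(\theta_T,\gamma_T)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{results}
Section~\ref{conv} bounds the error of $\tau_T$, and Section~\ref{uq} gives its limiting distribution.

\subsection{Convergence Analysis}\label{conv}
The remaining assumptions provide curvature within each block and limit the coupling between the blocks.
\begin{assumption}\label{a3}
The matrices $\E[\sigma_{\gamma_*}^2(x)zz^\top]$ and $\E[(\theta_*^\top z)^2\psi(x)\psi(x)^\top]$ have smallest eigenvalues $\lambda_\phi>0$ and $\lambda_\psi>0$, respectively.
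\end{assumption}
\begin{assumption}\label{a4}
Let $C_{\max}$ be an almost sure bound on $|u(\tau_*)|$, and put $c_0=1/\mu'(C_{\max})$. We require
\[
M:=\big\|\E[\mu'(u(\tau_*))\,u(\tau_*)\,\psi(x)z^\top]\big\|_2<\lambda:=\frac{\min\{\lambda_\phi,\lambda_\psi\}}{c_0}.
\]
\end{assumption}
\citet{lls} impose the stronger condition $M<\lambda/6$, with a particular formula for the logit bound $C_{\max}$. Their formula is a valid bound once $(1,\gamma_*)$ is counted as having $d_2+1$ coordinates; see Section~\ref{constants}.

These assumptions are conditions on the Fisher information $\I=\E\nabla^2\ell(\tau_*)$, whose blocks we denote by $\I_{\theta\theta},\I_{\theta\gamma},\I_{\gamma\theta},\I_{\gamma\gamma}$. Set $\kappa=(\lambda-M)/3>0$.
\begin{lemma}\label{info}
Under Assumptions \ref{a1}--\ref{a4}, the vector $\nabla\ell(\tau_*)$ has mean zero and covariance $\I$. Moreover,
\[
\I_{\theta\theta}\succeq\lambda I,\qquad \I_{\gamma\gamma}\succeq\lambda I,\qquad \|\I_{\theta\gamma}\|_2=\|\I_{\gamma\theta}\|_2=M,\qquad \I\succeq3\kappa I.
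\]
\end{lemma}
We can now state the main theorem.
\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a4}, there are constants $b_0,\eta_0,c_1,n_0>0$ with the following property. Run Algorithm~\ref{alg} with any $\eta_1,\eta_2\in(0,\eta_0)$, from a point with $\|\theta_0-\theta_*\|_2\le b/\sqrt2$ and $\|\gamma_0-\gamma_*\|_2\le b/\sqrt2$, where $b<b_0$. Then $q=1-\kappa\min\{\eta_1,\eta_2\}$ lies in $(2/3,1)$. For every $n>n_0$ and $\delta\in(0,1)$, with probability at least $1-\delta-1/n$, all $T\ge0$ satisfy
\begin{align}
\|\theta_T-\theta_*\|_2^2+\|\gamma_T-\gamma_*\|_2^2
&\le q^{2T}b^2+\frac{c_1\max\{1,\log(1/\delta)\}}{n}\label{sharp}\\
&\le \rho^Tb^2+\frac{c_1\log(1/\delta)}{(1-\rho)n},\label{orig}
\end{align}
where $\rho=\max\{q^2,\delta\}\in(0,1)$.
\end{theorem}
Inequality \eqref{orig} is Theorem 1 of \citet{lls}. The four constants depend only on the dimensions and the constants in the assumptions, and so the statistical term in \eqref{sharp} is free of the step sizes. We have $\rho=q^2$ whenever $\delta\le4/9$. Some dependence on $\delta$ is unavoidable in \eqref{orig} as $\delta\to1$; see Section~\ref{constants}.

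\subsubsection{Challenges and Outline of Proof of Theorem \ref{main}}
Each update shrinks the error of its own block but imports error from the other block. If the two squared errors are added, a loss of order $\eta_1$ has to be paid for by a gain of order $\eta_2$, and conversely. In the original proof this is the requirement $A_1+2A_2<1$, which fails if one step size tends to zero while the other stays fixed.

We take the maximum of the two errors instead. Suppose that both blocks are within $R$ of a center $\bar\tau$. For the quadratic loss with Hessian $\I$ and minimizer $\bar\tau$, a step of size $\eta$ brings the updated block within $(1-\eta\lambda+\eta M)R=(1-3\eta\kappa)R$ of the center. Gain and loss now carry the same step size. Passing from the quadratic loss to $L_n$ costs $\eta\kappa R$ for the error in the Hessian, and another $\eta\kappa R$ as long as $\|\nabla L_n(\bar\tau)\|_2\le\kappa R$. The factor $1-\eta\kappa$ remains. Both blocks are still within $R$ of the center, so the same estimate applies to the second update.

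\subsection{Uncertainty Quantification}\label{uq}
Assumption 5 of \citet{lls} asks that $\I_{\theta\theta}-\I_{\theta\gamma}\I_{\gamma\gamma}^{-1}\I_{\gamma\theta}$ be positive definite. This is automatic, since $\I$ is positive definite by Lemma~\ref{info}. Moving the center to $\tau_*-\I^{-1}\nabla L_n(\tau_*)$ gives their Theorem 2, with $\rho_1=q^2$ in their notation.
\begin{theorem}\label{clt}
In the setting of Theorem~\ref{main}, fix the step sizes and let $n\to\infty$, with $T$ depending on $n$. Then
\begin{equation}\label{expansion}
\tau_T-\tau_*=-\I^{-1}\nabla L_n(\tau_*)+O_p(q^T+n^{-1}).
\end{equation}
In particular, if $nq^{2T}\to0$, then $\sqrt n(\tau_T-\tau_*)\stackrel{D}{\longrightarrow}\mathcal N(0,\I^{-1})$.
\end{theorem}
To estimate the covariance, let $\widehat\I(\tau)=n^{-1}\sum_{i=1}^n\mu'(u_i(\tau))\nabla u_i(\tau)\nabla u_i(\tau)^\top$.
\begin{corollary}\label{plug}
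In the setting of Theorem~\ref{clt} with $nq^{2T}\to0$, we have $\widehat\I(\tau_T)^{-1}\stackrel{p}{\longrightarrow}\I^{-1}$. For every fixed $v\ne0$,
\[
\frac{\sqrt n\,v^\top(\tau_T-\tau_*)}{\{v^\top\widehat\I(\tau_T)^{-1}v\}^{1/2}}\stackrel{D}{\longrightarrow}\mathcal N(0,1).
\]
\end{corollary}
By block inversion, the diagonal blocks of $\widehat\I(\tau_T)^{-1}$ are the matrices $S_\theta^2$ and $S_\gamma^2$ of \citet{lls}. The choices $v=(\phi(s,a),0)$ and $v=(0,e_j)$, with $e_j$ a coordinate vector, thus recover their Theorems 3--5. The choice $v=(\phi(s,a^{(0)})-\phi(s,a^{(1)}),0)$ gives a test for Example~\ref{ex}.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}
Sections~\ref{pinfo} and~\ref{pconv} contain the whole proof of Theorem~\ref{main}, and Section~\ref{puq} proves Theorem~\ref{clt} and Corollary~\ref{plug}. Section~\ref{constants} comments on the constants and is not used in the proofs. Hoeffding's inequality is stated in Section~\ref{support}.

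\section{Proof of Lemma \ref{info}}\label{pinfo}
The chain rule gives
\[
\nabla\ell=(\mu(u)-y)\nabla u,\qquad \nabla^2\ell=\mu'(u)\nabla u\nabla u^\top+(\mu(u)-y)\nabla^2u,
\]
where $\nabla u=(\sigma_\gamma(x)z,\ (\theta^\top z)\psi(x))$. At $\tau_*$, given $(x,z)$, the residual $\mu(u)-y$ has mean zero and variance $\mu(u)(1-\mu(u))=\mu'(u)$. Hence, at $\tau_*$,
\[
\E\nabla\ell=0,\qquad \operatorname{Cov}(\nabla\ell)=\E[\mu'(u)\nabla u\nabla u^\top]=\I.
\]
Since $\mu'(u(\tau_*))\ge1/c_0$, Assumption~\ref{a3} bounds both diagonal blocks below by $\lambda I$. The block $\I_{\gamma\theta}$ is the matrix that defines $M$. Finally, for $v=(v_\theta,v_\gamma)$,
\[
v^\top\I v\ge\lambda\|v\|_2^2-2M\|v_\theta\|_2\|v_\gamma\|_2\ge(\lambda-M)\|v\|_2^2.
\]
This proves the lemma. \qed

\section{Proofs for Convergence}\label{pconv}
Let $\bn{v}=\max\{\|v_\theta\|_2,\|v_\gamma\|_2\}$, so that $\bn{v}\le\|v\|_2\le\sqrt2\bn{v}$. Write $B(\tau,R)$ for the closed ball in this norm.

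The loss $\ell$ is a smooth function of $(\tau,z,\psi_0(x),\psi(x),y)$. For $\tau\in B(\tau_*,1)$, these arguments lie in a compact set determined by Assumptions~\ref{a1} and~\ref{a2}, on which the first three derivatives are bounded. So there is a constant $K$ such that, for every observation and every $\tau\in B(\tau_*,1)$,
\begin{equation}\label{K}
\|\nabla\ell(\tau_*)\|_2\le K,\quad \|\nabla^2\ell(\tau_*)\|_2\le K,\quad \|\nabla^2\ell(\tau)-\nabla^2\ell(\tau_*)\|_2\le K\bn{\tau-\tau_*}.
\end{equation}
We take
\[
b_0=\frac{\kappa}{4K},\qquad \eta_0=\frac1K.
\]
Because $3\kappa\le\|\I\|_2\le K$, we have $b_0\le1/12$, and $q\in(2/3,1)$ for $\eta_1,\eta_2\in(0,\eta_0)$.

The sampling error is measured at the single point $\tau_*$, by
\[
\varepsilon_n=\big\{\|\nabla L_n(\tau_*)\|_2^2+\|\nabla^2L_n(\tau_*)-\I\|_F^2\big\}^{1/2}.
\]
This is the Euclidean norm of $m=d+d^2$ centered sample means of variables in $[-K,K]$. Hoeffding's inequality and a union bound give
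\begin{equation}\label{tail}
\PP(\varepsilon_n>\xi)\le2m\exp\{-n\xi^2/(2mK^2)\},\qquad \xi>0.
\end{equation}
For $R\le1$, \eqref{K} gives $\|\nabla^2L_n-\I\|_2\le\varepsilon_n+KR$ throughout $B(\tau_*,R)$. Integrating along a segment, we obtain
\begin{equation}\label{lin}
\|\nabla L_n(\tau)-\nabla L_n(\tau')-\I(\tau-\tau')\|_2\le(\varepsilon_n+KR)\|\tau-\tau'\|_2,\qquad \tau,\tau'\in B(\tau_*,R).
\end{equation}
The next lemma is deterministic, so its center may depend on the data.

\begin{slemma}\label{contract}
Let Assumptions \ref{a1}--\ref{a4} hold, with $\eta_1,\eta_2\in(0,\eta_0)$ and $\varepsilon_n\le\kappa b_0$. Suppose that $\bar\tau\in B(\tau_*,b_0)$ satisfies $\bn{\tau_0-\bar\tau}\le b_0$ and $\|\nabla L_n(\bar\tau)\|_2\le\kappa b_0$. Then, for all $t\ge0$,
\[
\bn{\tau_t-\bar\tau}\le R_t:=\max\big\{q^t\bn{\tau_0-\bar\tau},\ \|\nabla L_n(\bar\tau)\|_2/\kappa\big\}.
\]
\end{slemma}

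\subsection{Proof of Lemma \ref{contract}}
Take any $\tau=(\theta,\gamma)\in B(\bar\tau,R_t)$ and write $\nabla L_n(\tau)=\I(\tau-\bar\tau)+\Delta$. Since $R_t\le b_0$, both $\tau$ and $\bar\tau$ lie in $B(\tau_*,2b_0)$. Also $\varepsilon_n+2Kb_0\le\kappa/12+\kappa/2<\kappa/\sqrt2$. Thus \eqref{lin} gives
\[
\|\Delta\|_2\le\|\nabla L_n(\bar\tau)\|_2+\kappa\bn{\tau-\bar\tau}\le2\kappa R_t.
\]
The eigenvalues of $I-\eta_1\I_{\theta\theta}$ lie in $[0,1-\eta_1\lambda]$, by Lemma~\ref{info} and $\eta_1<1/K$. Therefore
\begin{align*}
\|\theta-\eta_1\nabla_\theta L_n(\tau)-\bar\theta\|_2
&=\|(I-\eta_1\I_{\theta\theta})(\theta-\bar\theta)-\eta_1\I_{\theta\gamma}(\gamma-\bar\gamma)-\eta_1\Delta_\theta\|_2\\
&\le(1-\eta_1\lambda+\eta_1M+2\eta_1\kappa)R_t=(1-\eta_1\kappa)R_t\le qR_t.
\end{align*}
Exchanging the blocks gives $\|\gamma-\eta_2\nabla_\gamma L_n(\tau)-\bar\gamma\|_2\le qR_t$.

We now use induction, starting from $\tau_0\in B(\bar\tau,R_0)$. If $\tau_t\in B(\bar\tau,R_t)$, the first estimate gives $\|\theta_{t+1}-\bar\theta\|_2\le qR_t$. Then $(\theta_{t+1},\gamma_t)\in B(\bar\tau,R_t)$, and the second gives $\|\gamma_{t+1}-\bar\gamma\|_2\le qR_t$. As $qR_t\le R_{t+1}$, we conclude that $\tau_{t+1}\in B(\bar\tau,R_{t+1})$. \qed

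\subsection{Proof of Theorem \ref{main}}
By \eqref{tail}, we can choose $n_0$ so that $\PP(\varepsilon_n>\kappa b_0)\le1/n$ for all $n>n_0$. By \eqref{tail} again, with probability at least $1-\delta-1/n$ we have both $\varepsilon_n\le\kappa b_0$ and $\varepsilon_n^2\le2mK^2\log(2m/\delta)/n$. On this event, Lemma~\ref{contract} applies with $\bar\tau=\tau_*$, since $\|\nabla L_n(\tau_*)\|_2\le\varepsilon_n$ and $\bn{\tau_0-\tau_*}\le b/\sqrt2$. For every $T$ it yields
\[
\|\tau_T-\tau_*\|_2^2\le2R_T^2\le q^{2T}b^2+\frac{2\varepsilon_n^2}{\kappa^2}\le q^{2T}b^2+\frac{4mK^2\log(2m/\delta)}{\kappa^2n}.
\]
This implies \eqref{sharp} with $c_1=4mK^2\{1+\log(2m)\}/\kappa^2$. Inequality \eqref{orig} follows because $q^2\le\rho$ and $1-\rho\le1-\delta\le\min\{1,\log(1/\delta)\}$. \qed

\section{Proofs for Uncertainty Quantification}\label{puq}
\subsection{Proof of Theorem \ref{clt}}
Take $\bar\tau=\tau_*-\I^{-1}\nabla L_n(\tau_*)$ and $h=\|\bar\tau-\tau_*\|_2$. Lemma~\ref{info} and \eqref{tail} give $h\le\varepsilon_n/(3\kappa)=O_p(n^{-1/2})$. By construction, $\nabla L_n(\tau_*)+\I(\bar\tau-\tau_*)=0$. So when $h\le1$, \eqref{lin} gives
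\[
\|\nabla L_n(\bar\tau)\|_2\le(\varepsilon_n+Kh)h=O_p(n^{-1}).
\]
Also $\bn{\tau_0-\bar\tau}\le b_0/\sqrt2+h$. All hypotheses of Lemma~\ref{contract} therefore hold with probability tending to one, and its conclusion gives \eqref{expansion}.

If $nq^{2T}\to0$, the remainder in \eqref{expansion} is $o_p(n^{-1/2})$. By Lemma~\ref{info} and the central limit theorem, $\sqrt n\,\nabla L_n(\tau_*)\stackrel{D}{\longrightarrow}\mathcal N(0,\I)$. Slutsky's theorem finishes the proof. \qed

\subsection{Proof of Corollary \ref{plug}}
By the compactness argument used for \eqref{K}, $\widehat\I$ is Lipschitz on $B(\tau_*,1)$, with a constant free of $n$ and of the data. We have $\tau_T\stackrel{p}{\longrightarrow}\tau_*$ by Theorem~\ref{clt}, and $\widehat\I(\tau_*)\stackrel{p}{\longrightarrow}\I$ by the law of large numbers. Hence $\widehat\I(\tau_T)\stackrel{p}{\longrightarrow}\I$. Matrix inversion is continuous at $\I$, so the claims follow from Theorem~\ref{clt} and Slutsky's theorem. \qed

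\section{Remarks on the Constants}\label{constants}
\textbf{An Explicit Value of $K$.}
The original theorem asserts only that $b_0$ and $\eta_0$ exist, and our values differ from those in its proof. They can be made explicit. On $B(\tau_*,1)$, both $\|\nabla u\|_2$ and $\|\nabla^2u\|_2$ are at most
\[
U=1+2\phi_{\max}\psi_{\max}(3+\sqrt{d_1}\theta_{\max}+\sqrt{d_2}\gamma_{\max}).
\]
Since $u$ is quadratic and $|\mu'|,|\mu''|\le1/4$, the first three derivatives of $\ell$ have operator norms at most $U$, $U^2/4+U$ and $(U^3+3U^2)/4$. Thus $K=2U^3$ satisfies \eqref{K}.

\textbf{The Logit Bound.}
\citet{lls} bound the logit by
\[
C_{\max}=(\sqrt2\gamma_{\max}+\tilde b)(\sqrt2\theta_{\max}+\tilde b)\sqrt{d_1d_2}\,\phi_{\max}\psi_{\max},
\]
where
\[
\tilde b=\frac{\min\{\lambda_\phi/(\sqrt{d_2}\gamma_{\max}),\ \lambda_\psi/(\sqrt{d_1}\theta_{\max})\}}{8\sqrt2\,\phi_{\max}^2\psi_{\max}^2}.
\]
Their derivation uses $\|(1,\gamma_*)\|_2\le\sqrt{d_2}\gamma_{\max}$, where the factor should be $\sqrt{d_2+1}$. The Cauchy--Schwarz inequality gives $|u(\tau_*)|\le2\sqrt{d_1(d_2+1)}\,\gamma_{\max}\theta_{\max}\phi_{\max}\psi_{\max}$. So with $d_2+1$ in place of $d_2$, their formula is a valid bound and their Assumption 4 implies ours.

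To see that a correction is necessary, let $d_1=d_2=1$, $\psi_0=\psi\equiv1$, $\psi_{\max}=\sqrt2$, $\gamma_*=\gamma_{\max}=1$ and $\theta_*=\theta_{\max}=A\ge4$. Let $\phi(s,a^{(0)})$ and $\phi(s,a^{(1)})$ be independent uniform signs, with $\phi_{\max}=1$. Then $\lambda_\phi=8$, $\lambda_\psi=2A^2$ and $M=4A\mu'(4A)\le4Ae^{-4A}$. The uncorrected formula gives $C_{\max}=5(4A+1)/(4\sqrt2)<3.6A+1$, so $c_0\le4e^{3.6A+1}$. Hence $M<\lambda/6$ for large $A$.

However, every $\tau_0$ on the curve $(1+\gamma)\theta=2A$ gives the same distribution as $\tau_*$, so $\E\nabla\ell(\tau_0)=0$. Start at such a point, close to but different from $\tau_*$. The law of large numbers and induction on $T$ show that $\tau_T\stackrel{p}{\longrightarrow}\tau_0$ for each fixed $T$. Then \eqref{orig} would force $\|\tau_0-\tau_*\|_2^2\le\rho^Tb^2$ for all $T$, which is impossible.

\textbf{Values of $\delta$ Near One.}
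The original statement introduces $\rho$ after $\delta$, as Theorem~\ref{main} does. This order is necessary when $d\ge3$. Suppose that \eqref{orig} held with both $c_1$ and $\rho$ free of $\delta$. Taking $T=n\to\infty$ in Theorem~\ref{clt} would give
\[
\PP\Big(\|Z\|_2^2\le\frac{c_1\log(1/\delta)}{1-\rho}\Big)\ge1-\delta,\qquad Z\sim\mathcal N(0,\I^{-1}).
\]
Since $Z$ has a bounded density, the left side is $O((1-\delta)^{d/2})$ as $\delta\to1$, a contradiction.

\section{Supporting Lemma}\label{support}
\begin{slemma}[{\citealp[Theorem 2]{hoeffding}}]
If $X_1,\dots,X_n$ are independent and take values in $[-K,K]$, then for every $\xi>0$,
\[
\PP\Big(\Big|\frac1n\sum_{i=1}^n(X_i-\E X_i)\Big|>\xi\Big)\le2\exp\{-n\xi^2/(2K^2)\}.
\]
\end{slemma}

\end{document}
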